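# Two-slot Caching for Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In many applications of online learning, the expensive step is putting a new action into service. Optimal regret over $T$ adversarial rounds is known to require $\Omega(\sqrt T)$ switches, whereas i.i.d. losses require only $O(\log T)$. We show that this barrier disappears if the learner may keep two actions ready and pays only to load a new one. For Lipschitz convex losses in dimension $d$ and an oblivious adversary, two slots and $O(d\log T)$ loads give regret $5\sqrt T$. More generally, average regret $\epsilon$ takes $O(d\log(1/\epsilon))$ loads, which is optimal for any number of slots when $d\le\epsilon^{-1.99}$. For $n$ experts, the two-slot complexity is $\Theta(\log n\log(1/\epsilon))$. Against an adaptive adversary, $d-2$ slots are no better than one. However, $2d+1$ slots give $O(\sqrt T)$ regret with $\tilde O(d^2)$ loads, and this is optimal up to logarithms when $T\ge d^2$. As an application, we obtain $\tilde O(d\sqrt T)$ regret with no violation of an unknown convex constraint under noisy first-order feedback.

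## 1 Introduction

This paper concerns a learner that picks actions $x_1,\dots,x_T$ from a set $\mathcal K$, sees the loss function $f_t$ after each pick, and aims to control the regret

$$\mathcal R_T=\mathbb E\Big[\sum_{t=1}^T f_t(x_t)-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x)\Big].$$

In the *convex* setting, $\mathcal K\subset\mathbb R^d$ and the losses are convex and Lipschitz. In the *experts* setting, $\mathcal K$ has $n$ elements and the losses are bounded.

Deploying an action can cost far more than using it, since a model must be audited and shipped and a controller must be certified. The usual way to capture this is to limit the number of switches, and the known answer is discouraging. Average regret $\epsilon$ needs $\Omega(1/\epsilon)$ switches against an oblivious adversary (Sherman and Koren, 2021) and $\Omega(1/\epsilon^2)$ against an adaptive one (Chen et al., 2020). At the optimal regret these counts are $\sqrt T$ and $T$. For i.i.d. losses, $O(\log T)$ switches suffice.

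A switch count charges as much for returning to an action already in service as for deploying a new one. We separate the two. The learner has $m$ *slots*, chooses freely among their contents, and pays for each *load* of an action into a slot. One slot is the switching model. With unlimited slots, the loads count the distinct actions played. This leads to the following question.

> *Can optimal adversarial regret be attained with only logarithmically many deployments?*

We prove that it can, and that two slots suffice against an oblivious adversary. We know of no earlier bound for $m\ge2$ beyond those inherited from one slot.

The first difficulty is that the distribution of a low-regret learner fluctuates in every round. We draw both slots from a stale snapshot of this distribution. While the snapshot is accurate to a constant factor, a biased choice between the two slots reproduces the current distribution exactly.

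The second difficulty is that the adversary can invalidate the snapshot polynomially many times. We make each such event profitable for the learner, which deliberately overreacts to the drift since the snapshot, by a clipped amount. Every refresh then yields negative regret. The accumulated profit slows the weights down, so further refreshes become geometrically harder to force.

An adaptive adversary sees the slots and can attack their contents. Convexity still permits polylogarithmically many loads, but the learner now needs about $d$ slots and $d^2$ loads. Table 1 collects the results.

| Setting | Adversary | Slots | Loads | Reference |
|---|---|---|---|---|
| Experts | Oblivious | $1$ | $\tilde\Theta(\epsilon^{-1}\log n)$ | Altschuler and Talwar (2018) |
| Experts | Oblivious | $2$ | $\Theta(\log n\log(1/\epsilon))$ | **This paper** |
| Convex | Oblivious | $1$ | $\Omega(\epsilon^{-1})$ | Sherman and Koren (2021) |
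| Convex | Oblivious | $\ge2$ | $\Theta(d\log(1/\epsilon))$ † | **This paper** |
| Convex | Adaptive | $1$ | $\Theta(\epsilon^{-2})$ | Chen et al. (2020) |
| Convex | Adaptive | $\le d-2$ | $\Theta(\epsilon^{-2})$ | **This paper** |
| Convex | Adaptive | $\ge2d+1$ | $\tilde\Theta(\min\{d^2,\epsilon^{-2}\})$ | **This paper** |

*Table 1: Loads needed for regret $\epsilon T$. Here $n\ge256$, $\epsilon$ is below a small constant, and $\epsilon T$ exceeds a large constant times the unrestricted minimax regret. † The matching lower bound is for $d\le\epsilon^{-1.99}$.*

**Contributions.** We give a two-slot algorithm that attains optimal regret with exponentially fewer loads, as a function of $T$, than any one-slot algorithm. We give a second algorithm for adaptive adversaries and prove lower bounds for both cases. We then apply the second algorithm to safe learning under noisy nonlinear constraints.

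**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $u_+=\max\{u,0\}$. Integrals are taken against the uniform probability measure on $\mathcal K$. A tilde hides factors polylogarithmic in $d$ and $T$. We assume $T\ge3$.

**Related work.**

**Switching budgets.** Kalai and Vempala (2005) and Geulen et al. (2010) obtain optimal regret for experts with $O(\sqrt{T\log n})$ expected switches. Altschuler and Talwar (2018) determine the trade-off under a hard budget. The convex case is treated by Chen et al. (2020), Sherman and Koren (2021), and Agarwal et al. (2023), the last by sampling from regularized Gibbs measures. Our drop step is the shrinking dartboard of Geulen et al.

**Small pools.** Memory-bounded algorithms also keep a pool of experts (Peng and Rubinstein, 2023), but they limit storage and not the number of insertions. Bousquet and Warmuth (2002) and Assos et al. (2026) limit the distinct actions of the comparator and not those of the learner.

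**Potentials and negative regret.** Implicitly normalized polynomial weights are due to Audibert and Bubeck (2009). Profiting from trends at little risk appears in Kapralov and Panigrahy (2011). Our second algorithm borrows two ideas used by Bubeck et al. (2021). One is to restart after negative regret. The other is that a log-concave measure dominates, on convex functions, distributions concentrated near its mean.

**Safe online optimization.** For linear constraints with noisy values, Chaudhary and Kalathil (2022) obtain regret of order $T^{2/3}$, and Hutchinson et al. (2025) obtain $\tilde O(d\sqrt T)$. Hutchinson and Alizadeh (2025) obtain $O(\sqrt T)$ for general convex constraints, given exact values and subgradients.

## 2 Preliminaries

### 2.1 Slots and loads

**Definition 1 ($(m,S)$-learner).** The learner has $m$ initially empty slots. In each round it may overwrite slots with new actions, and each overwrite is one load. It then draws $x_t$ from a distribution on the slots and observes $f_t$. It makes at most $S$ loads on every run.

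An *oblivious* adversary fixes all losses in advance. An *adaptive* adversary chooses $f_t$ knowing the past and the current slot contents, but not the outcome of the current draw. For $m=1$, the latter is the model of Chen et al. (2020).

**Assumption 1.** One of the following holds.

(i) *Convex setting.* $\mathcal K$ is a convex body in the unit ball of $\mathbb R^d$. Each $f_t$ is $1$-Lipschitz and $\mu$-strongly convex, where $\mu=0$ is allowed.

(ii) *Experts setting.* $\mathcal K=\{1,\dots,n\}$, and each $f_t$ takes values in $[0,1]$.

### 2.2 One slot

The standard baseline holds each action for a block of rounds.

**Theorem 1 (Baseline; see Chen et al., 2020).** *Under Assumption 1(i), for every $S\le T$ there is a $(1,S)$-learner whose regret is at most $4T/\sqrt S$ on every loss sequence.*

*Proof.* Split time into $S$ blocks of length at most $2T/S$. Run online gradient descent (Zinkevich, 2003) on the block sums, which are $2T/S$-Lipschitz on a set of diameter at most $2$. ∎

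Randomization improves this bound against an oblivious adversary, but with one slot the regret remains $\Omega(T/S)$. So we ask:

*Can extra slots make the regret decay exponentially in the number of loads?*

## 3 Main Results

### 3.1 Clipped snapshot weights

The algorithm keeps a positive *cushion* $G_t(x)$, which measures how much more regret it can afford against $x$. The weight of $x$ is $G_t(x)^{-k}$. It also keeps a snapshot $M_t(x)$ of this weight, satisfying

$$7/8\le G_t^{-k}/M_t\le 9/8. \tag{1}$$

Let $\psi$ be the function with $\psi(1)=1$ and clipped derivative $\psi'(z)=\min\{\max\{z,7/8\},9/8\}$. Explicitly,

$$\psi(z)-z=\begin{cases}(z-1)^2/2,&|z-1|\le1/8,\\ |z-1|/8-1/128,&\text{otherwise.}\end{cases} \tag{2}$$

Our potential is

$$\Phi(G,M)=\int M\,\psi(G^{-k}/M)\ \ge\ \int G^{-k}.$$

Put $W_t=M_t^{1+1/k}$ and $r_t=(G_t^{-k}/M_t)^{2+1/k}$. The slots will follow the distribution $\nu_t\propto W_t$, and the action will follow $q_t\propto r_tW_t$.

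---

**Algorithm 1: Two-slot learner**

**Input:** $R\in(0,T]$. In the convex setting, $k=2d$ and $G_1(x)=R(1+\|x\|^2)$. For experts, $k=\max\{2,\lceil\log n\rceil\}$ and $G_1\equiv R$.

Set $M_1=G_1^{-k}$ and load two independent draws $y,y'$ from $\nu_1$. For $t=1,\dots,T$:

1. Play $y$ with probability $\frac12+\frac{r_t(y)-r_t(y')}{2\,\mathbb E_{\nu_t}r_t}$. Otherwise play $y'$.
2. Set $G_{t+1}=G_t+f_t-c_t$, where $c_t<\min(G_t+f_t)$ solves $\Phi(G_{t+1},M_t)=\Phi(G_t,M_t)$.
3. Where $G_{t+1}^{-k}/M_t\notin[7/8,9/8]$, set $M_{t+1}=G_{t+1}^{-k}$. Elsewhere set $M_{t+1}=M_t$.
4. Let $\underline W=\min\{W_t,W_{t+1}\}$. Update each slot independently:
   - *Drop.* If it holds $z$, then with probability $1-\underline W(z)/W_t(z)$ load a draw proportional to $\underline W$.
   - *Add.* Then, with probability $p_t^+=1-\int\underline W/\int W_{t+1}$, load a draw proportional to $W_{t+1}-\underline W$.

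If a load would exceed the budget $1000k\log(4T/R)$, stop updating and play the first slot from then on.

---

**Challenge.** Ordinary polynomial weights would play proportionally to $G_t^{-k-1}$. An adversary could then move a weight up and down repeatedly, forcing refreshes while conceding nothing. Our $q_t$ carries the extra factor $G_t^{-k}/M_t$, so it holds more of an action on the way up than on the way down. This earns a profit, but it destroys the convexity of the weights on which a dimension-free regret bound depends. Clipping keeps the damage small enough to absorb.

### 3.2 Oblivious setting

**Theorem 2 (Convex losses).** *Under Assumption 1(i) and against an oblivious adversary, Algorithm 1 makes at most $2000d\log(4T/R)$ loads, and*

$$\mathcal R_T\le4R+\sum_{t=1}^T\frac{3}{4R+2\mu(t-1)}.$$

**Theorem 3 (Experts).** *Under Assumption 1(ii) and against an oblivious adversary, Algorithm 1 makes at most $1000k\log(4T/R)$ loads, and $\mathcal R_T\le2R+6kT/R$.*

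*Proof.* Both theorems are proved in Appendix A. ∎

For $\epsilon\ge5/\sqrt T$, taking $R=\epsilon T/5$ in Theorem 2 gives regret $\epsilon T$ with $O(d\log(1/\epsilon))$ loads. For $\mu>0$, taking $R=1$ gives regret $O(1+\mu^{-1}\log T)$ with $O(d\log T)$ loads. If each load has price $\kappa$, taking $R=\sqrt T$ bounds regret plus loading cost by $O(\sqrt T+\kappa d\log T)$, so the price no longer multiplies a power of $T$.

For experts and $\epsilon\ge8\sqrt{k/T}$, taking $R=\epsilon T/8$ gives regret $\epsilon T$ with $O(\log n\log(1/\epsilon))$ loads.

### 3.3 Adaptive setting

An adaptive adversary can penalize a typical sample while barely changing the distribution it came from. We therefore cache points near the mean. A convex loss cannot penalize these without also penalizing a constant fraction of the mass.

---

**Algorithm 2: Learner with $2d+1$ slots**

Set $\alpha=1/384$ and $\lambda=\sqrt T$. Epoch $j=0,1,\dots$ has temperature $\Lambda=9\cdot2^j\sqrt T/(d\log T)$ and consists of $\lceil6\alpha^{-2}d\log T\rceil$ phases. Each phase runs as follows.

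1. Let $F$ be the sum of the losses seen in this epoch. Let $\bar x$ and $\Sigma$ be the mean and covariance of the density on $\mathcal K$ proportional to $\exp(-(\lambda\|x\|^2/2+F(x))/\Lambda)$. Identify $u$ with the action $\bar x+\Sigma^{1/2}u$, and write $\varphi_t(u)=(f_t(\bar x+\Sigma^{1/2}u)-f_t(\bar x))/\Lambda$.
2. Set $a=\hat a=0\in\mathbb R^d$ and $D=\xi=0$. Load the vertices $\pm e_i/32$ and the anchor $-12\hat a$.
3. Play the anchor with probability $1/2$. Otherwise play a random vertex with mean $-24(a-\hat a)$.
4. Take a subgradient $v_t$ of $\varphi_t$ at $0$ and a subgradient $v_t+b_{t,z}$ at each cached $z$. Add $v_t$ to $a$, and add $\max_z\|b_{t,z}\|$ to $\xi$.
5. If $\|a-\hat a\|\ge\alpha/(2\sqrt d)$, add $\|a-\hat a\|^2$ to $D$ and set $\hat a=a$.
6. If $\|a\|^2+D+\xi/32\ge\alpha^2$, end the phase. Otherwise reload the anchor if it changed, and return to step 3.

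---

**Theorem 4 (Adaptive adversary).** *Under Assumption 1(i), there is a $(2d+1,\,O(d^2\log^2T))$-learner such that, on every loss sequence,*

$$\sum_{t=1}^T\bar f_t-\min_{x\in\mathcal K}\sum_{t=1}^Tf_t(x)\le18\sqrt T,$$

*where $\bar f_t$ is the mean of $f_t$ under the learner's distribution on the slots. In particular, $\mathcal R_T\le18\sqrt T$ against an adaptive adversary.*

*Proof.* See Appendix B. ∎

**Proof sketch.** Theorems 2 and 3 rest on two inequalities. Write $\Phi_t=\Phi(G_t,M_t)$, and let $p_t^-=1-\int\underline W/\int W_t$ be the probability of a drop.

**Lemma 1.** *In Algorithm 1, $c_t$ is well defined and $c_t\ge\min f_t$. Moreover,*

$$p_t^-+p_t^+\le100\log(\Phi_t/\Phi_{t+1}), \tag{3}$$

$$\mathbb E_{q_t}f_t-c_t\le\begin{cases}3/(4R+2\mu(t-1))&\text{under Assumption 1(i)},\\ 6k/R&\text{under Assumption 1(ii)}.\end{cases} \tag{4}$$

Inequality (3) charges every load to the potential, whose logarithm can fall by only $k\log(4T/R)$. Inequality (4) says that $c_t$ nearly covers the expected loss, so positivity of the cushion bounds the regret. Theorem 4 follows the same plan, with $O(d)$ loads for each constant drop in the logarithm of a potential.

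**Lower bounds.** The next theorem shows that these load counts are necessary.

**Theorem 5.** *For every $(m,S)$-learner, the following hold. In (a) and (c), $\mathcal K$ is the unit ball and $\mu=0$.*

*(a) If $T\ge8S$, an oblivious adversary can force*
$$\mathcal R_T\ge\frac{T\,3^{-4S/d}}{24\sqrt{\min\{d,S\}}}.$$

*(b) For experts, let $m=2$, $b=\lfloor\log_2n\rfloor\ge8$ and $J=\lceil8S/b\rceil$. If $T\ge b5^J$, an oblivious adversary can force $\mathcal R_T\ge T5^{-J}/8$.*

*(c) Let $S\le T$. If $m\le d-2$, or if $d\ge2+46\sqrt S\log^{3/2}(5S^2)$, an adaptive adversary can force $\mathcal R_T\ge T/(16\sqrt S)$.*

*Proof.* See Appendix C. ∎

Solving for $S$ gives the new lower bounds in Table 1. When a condition on $T$ fails, $S$ is already of at least the order shown there. Part (a) also shows that Theorem 1 is optimal for $d\ge\epsilon^{-2}$. In the remaining window $\epsilon^{-1.99}<d<\epsilon^{-2}$, our oblivious bounds differ by a factor $O(\log d)$.

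## 4 Application to Safe Learning

Certifying an action from noisy observations takes many plays, so it helps to use few distinct actions.

Let $0\in\mathcal K$. Let $g:\mathbb R^d\to\mathbb R$ be an unknown $1$-Lipschitz convex function with $g(0)\le-\beta$, where $\beta\in(0,1]$ is known. After playing $x_t$, the learner sees $f_t$ and estimates of $g(x_t)$ and $\nabla g(x_t)$, where $\nabla g$ is a fixed selection of subgradients. Both errors have conditional mean zero and norm at most $1$. The loss $f_t$ may depend on the past.

**Theorem 6.** *Under Assumption 1(i), there is a learner that, with probability at least $1-\delta$, satisfies $g(x_t)\le0$ in every round and*

$$\sum_t f_t(x_t)-\min_{x\in\mathcal K:\,g(x)\le0}\sum_tf_t(x)=O\Big(\beta^{-3/2}d\sqrt{T\log(T/\delta)}\,\log T\Big).$$

*Proof.* See Appendix D. ∎

This extends the $\sqrt T$ rate of Hutchinson and Alizadeh (2025) to noisy feedback, at the price of a factor $\tilde O(d)$. Unlike the results for linear constraints, it requires subgradient estimates as well as values.

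## 5 Conclusion

Adversarial losses force many switches but few deployments. Two slots reduce the number of loads to $O(d\log T)$ against an oblivious adversary, and $2d+1$ slots reduce it to $\tilde O(d^2)$ against an adaptive one. The logarithmic gaps noted above remain open, as does the adaptive case with $d-1\le m\le2d$. Our convex algorithms assume exact integration and sampling, and we have not analyzed their running time.

# Appendices

## A Proof of Theorems 2 and 3

First consider Algorithm 1 without its budget rule. Since the adversary is oblivious, $G_t$, $M_t$ and $p_t^\pm$ are deterministic. Put $V=\sum_t(p_t^-+p_t^+)$.

**Lemma 2 (Sampling).** *Step 1 uses a valid probability, and $x_t\sim q_t$. For every $u>0$, the number of loads is at most $2+8V+4u$ with probability at least $1-4e^{-u}$.*

Lemmas 1 and 2 are proved in Appendix E.

**Regret.** For every $x$,
$$0<G_{T+1}(x)=G_1(x)+\sum_tf_t(x)-\sum_tc_t.$$
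Hence the regret is at most $\max G_1+\sum_t(\mathbb E_{q_t}f_t-c_t)$. Here $\max G_1\le2R$ in the convex setting and $\max G_1=R$ for experts. The sum is bounded by (4).

**Total number of loads.** We have $\Phi_1\le R^{-k}$. Since $c_t\ge\min f_t$, each round raises the cushion by at most $2$. Thus $G_{T+1}\le2R+2T\le4T$ and $\Phi_{T+1}\ge(4T)^{-k}$.

Take $u=\log(4T/R)$. Summing (3) gives $V\le100ku$. By Lemma 2, the loads exceed $1000ku$ with probability at most $R/T$. Enforcing the budget therefore adds at most $2R$ to the regret in the convex setting and at most $R$ for experts. ∎

## B Proof of Theorem 4

We use two published facts.

- If $U$ is $\kappa$-strongly convex on a convex body, the density proportional to $e^{-U}$ has covariance at most $I/\kappa$ (Brascamp and Lieb, 1976).
- A real log-concave variable $Z$ with mean $0$ and variance $1$ has density at most $1$ and satisfies $\mathbb P(|Z|>s)\le e^{1-s}$ (Lovász and Vempala, 2007, Section 5).

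The second fact gives $\mathbb E|Z|\ge1/4$ and $\mathbb E|Z|^i\le e\,i!$. Expanding the exponential, every isotropic log-concave vector $Y$ therefore satisfies

$$\mathbb E\langle b,Y\rangle_+\ge\|b\|/8\ \text{ for all }b,\qquad \mathbb Ee^{\langle b,Y\rangle}\le e^{\|b\|^2}\ \text{ for }\|b\|\le1/8. \tag{5}$$

If $9T<10^4d\log T$, Theorem 1 with $S=T$ proves the claim. Otherwise we run Algorithm 2, and $\Lambda\lambda\ge10^4$ in every epoch.

**The algorithm is well defined.** Fix a phase, and let $Y$ follow the density of step 1 in the $u$-coordinates. It is isotropic and log-concave. By (5), the support function of its support is at least $1/8$ in each unit direction. So every $u$ with $\|u\|\le1/32$ is an interior action.

Whenever step 3 is executed, $\|\hat a\|<\alpha$ and $\|24(a-\hat a)\|_1\le12\alpha=1/32$. Hence the anchor has norm at most $1/32$, and the required distribution on the vertices exists.

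Since $\Sigma\preceq(\Lambda/\lambda)I$, each $\varphi_t$ is $\ell$-Lipschitz with $\ell=(\Lambda\lambda)^{-1/2}\le1/100$. Throughout the phase, including its last round, we thus have $\|a\|\le\alpha+\ell<1/16$ and $\xi\le32\alpha^2+2\ell<1/48$.

**The learner's loss in a phase.** Let $Q(a)=3\|a\|^2+3\|a-\hat a\|^2$. The mean action is $-\nabla Q(a)$, and
$$\langle v_t,-\nabla Q(a)\rangle=Q(a)-Q(a+v_t)+6\|v_t\|^2.$$
Each update of $\hat a$ lowers $Q$ by three times the increase in $D$. For a cached $z$, convexity and $\varphi_t(0)=0$ give $\varphi_t(z)\le\langle v_t,z\rangle+\|b_{t,z}\|/32$.

Let $\bar\varphi_t$ be the mean of $\varphi_t$ under the learner's distribution. Summing over the first $N$ rounds of the phase gives

$$\sum\bar\varphi_t\le-3\|a\|^2-3D+\xi/32+6N\ell^2. \tag{6}$$

**The change in the normalizer.** Let $z_t$ attain the maximum in step 4, and put $b_t=b_{t,z_t}$. The tangent planes at $0$ and $z_t$, together with $\varphi_t(z_t)\ge\langle v_t,z_t\rangle$, give
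$$\varphi_t(u)\ge\langle v_t,u\rangle+\langle b_t,u-z_t\rangle_+.$$

Put $H=\sum\langle b_t,Y-z_t\rangle_+$. By (5), $\mathbb EH\ge3\xi/32$. By Minkowski's inequality, $\mathbb EH^2\le(33\xi/32)^2\le\xi/32$. Cauchy–Schwarz, (5) and $e^{-2H}\le1-2H+2H^2$ now yield

$$\log\mathbb Ee^{-\sum\varphi_t(Y)}\le\tfrac12\log\mathbb Ee^{-2\langle a,Y\rangle}+\tfrac12\log\mathbb Ee^{-2H}\le2\|a\|^2-\xi/16. \tag{7}$$

**One epoch.** Summing over the rounds of the epoch so far, define
$$\mathcal Z=\int\exp\Big(-\frac{\lambda\|x\|^2/2+\sum(f_t(x)-\bar f_t)}{\Lambda}\Big).$$
Initially $\mathcal Z\le1$. During a phase, $\log\mathcal Z$ changes by the sum of the left sides of (6) and (7). This is at most $-(\|a\|^2+D+\xi/32)+6N\ell^2$. So, once $P$ phases are complete,
$$\log\mathcal Z\le-\alpha^2P+6T/(\Lambda\lambda).$$

Let $E=\sum\bar f_t-\min_x\sum f_t(x)$ be the regret of the epoch. Shrink $\mathcal K$ toward the minimizer by the factor $1/T$. The resulting set has measure $T^{-d}$, and on it $\sum f_t$ exceeds its minimum by at most $2$. Hence $\log\mathcal Z\ge-d\log T+(E-2-\lambda/2)/\Lambda$.

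With $B_j=\Lambda d\log T=9\cdot2^j\sqrt T$, we obtain
$$E\le9\sqrt T+B_j-\alpha^2\Lambda P\le2B_j-\alpha^2\Lambda P.$$

**All epochs.** A completed epoch $j$ has $E\le-4B_j=-2B_{j+1}$, and an unfinished one has $E\le2B_j$. The total regret is at most the sum of the epoch regrets, and hence at most $2B_0=18\sqrt T$.

Since $E\ge-2T$ always, there are $O(\log T)$ epochs. Each has $O(d\log T)$ phases. A phase makes $2d+1$ initial loads and fewer than $4d$ anchor reloads, because each reload adds at least $\alpha^2/(4d)$ to $D$. The total is $O(d^2\log^2T)$. ∎

## C Proof of Theorem 5

### C.1 Part (a)

We use nested boxes, as in Nemirovski and Yudin (1983). Let $b=\min\{d,4S\}$, $J=\lceil4S/b\rceil$ and $K=bJ\in[4S,8S]$. Start from $Q_0=[-b^{-1/2},b^{-1/2}]^b\times\{0\}^{d-b}$. Cycling through the first $b$ coordinates, obtain $Q_i$ from $Q_{i-1}$ by keeping the left or right third of the current coordinate, according to a fair coin.

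Block $i\le K$ has $\lfloor T/K\rfloor$ rounds with loss $\operatorname{dist}(x,Q_i)$. Any remaining losses are zero, so points of $Q_K$ have zero total loss.

Put $\gamma=b^{-1/2}3^{-J}$, and call a point *close* in block $i$ if its distance to $Q_i$ is below $\gamma$. The two candidates for $Q_{i+1}$ lie in $Q_i$ and are at least $2\gamma$ apart. Thus a close point stays close with probability at most $1/2$, and no other point becomes close.

A point loaded in block $i$ is chosen independently of the later coins. From then on, it is close in at most $2$ blocks in expectation. So in expectation at least $K-2S\ge K/2$ blocks contain no close play, and $\mathcal R_T\ge\gamma T/4$. The claim follows from $b\le4\min\{d,S\}$ and $J\le1+4S/d$.

### C.2 Part (b)

Label the experts with strings in $\{0,1\}^b$ so that every string occurs. Put $\ell=\lfloor T/(b5^J)\rfloor$. Game $j=1,\dots,J$ has a fresh uniform hidden string and $b$ blocks of length $\ell5^{j-1}$. In block $i$, an expert has loss $0$ if its first $i$ bits match the hidden string, and loss $1$ otherwise.

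When all the games are played in order, some game $j$ receives at most $b/8$ loads in expectation. The adversary plays games $1,\dots,j$ and then gives zero losses.

In game $j$, an initially cached expert has zero loss in at most $1$ block in expectation. A newly loaded expert has zero loss in at most $2$ blocks in expectation, counted from its load. So the expected number of blocks with a zero-loss play is at most $2+b/4\le b/2$.

The learner therefore loses at least half the length $L_j=b\ell5^{j-1}$ of this game. An expert matching its hidden string loses at most $\sum_{i<j}L_i\le L_j/4$ overall. Hence $\mathcal R_T\ge L_j/4\ge T5^{-J}/8$.

### C.3 Part (c)

We combine the orthogonal losses of Chen et al. (2020) with an exponential potential in the manner of Spencer (1977).

Put $\ell=\lceil T/S\rceil$ and $\kappa=(\ell T)^{-1/2}$. Start a new block whenever the learner loads or the current block has lasted $\ell$ rounds. There are $K\le2S$ blocks, with lengths $n_j\le\ell$.

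Set $z_1=0$ and $z_{j+1}=z_j+\kappa n_jv_j$, where $v_j\perp z_j$ is a unit vector chosen at the start of block $j$. The comparator $z^*=z_{K+1}$ satisfies $\|z^*\|^2=\kappa^2\sum n_j^2\le1$. Moreover,

$$\sum_jn_j\langle v_j,z^*-z_j\rangle=\frac{\|z^*\|^2}{\kappa}=\kappa\sum_jn_j^2\ge\frac{\kappa T^2}{2S}\ge\frac{\kappa\ell T}{4}. \tag{8}$$

**Few slots.** If $m\le d-2$, take $v_j$ orthogonal to all cached points as well, and use the loss $-\langle v_j,x\rangle$. The learner's loss is zero. Since $\kappa\ell T\ge T/\sqrt S$, (8) proves the claim.

**Any number of slots.** Define
$$L=\log(5S^2),\qquad \tau=\sqrt{\frac{2L}{d-2}},\qquad \theta=\frac{\sqrt{L/(2S)}}{\kappa\ell\tau},\qquad r=\frac{2L}{\theta}.$$
Here $L\le2S$. The hypothesis on $d$ gives $\tau\le1$ and
$$\tau r=\frac{4\kappa\ell L\sqrt{2SL}}{d-2}\le\frac{\kappa\ell}8.$$

At the start of block $j$, record the pair $(u,z_j)$ with $u=(y-z_j)/\|y-z_j\|$ for every cached $y\ne z_j$. At most $2S^2$ pairs are ever recorded. Let $\Psi(x)=\sum e^{\theta\langle u,x-z\rangle}$, summed over the pairs $(u,z)$ recorded so far.

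Choose $v_j$ orthogonal to $z_j$ and $\nabla\Psi(z_j)$, with $|\langle u,v_j\rangle|\le\tau$ for every recorded $u$. Such a vector exists, since a uniform unit vector in the orthogonal subspace fails with probability at most $4S^2e^{-(d-2)\tau^2/2}<1$. In block $j$, use the convex $1$-Lipschitz loss
$$f(x)=-\tfrac12\langle v_j,x-z_j\rangle+\tfrac12\max_u\big(\langle u,x-z_j\rangle-r\big)_+.$$
The maximum is over the directions recorded at this block, and is zero if there are none.

A cached point at distance $s$ from $z_j$ has $2f\ge-\tau s+(s-r)_+\ge-\tau r$. So the learner's total loss is at least $-\kappa\ell T/16$.

Moving from $z_j$ to $z_{j+1}$ changes each exponent in $\Psi$ by at most $\sqrt{L/(2S)}\le1$, and the first-order change in $\Psi$ vanishes. Since $e^w\le1+w+w^2$ for $|w|\le1$, the value of $\Psi$ grows by a factor at most $1+L/(2S)$. Each new pair adds $1$. Therefore $\Psi(z^*)\le2S^2e^L\le e^{2L}$.

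It follows that $\langle u,z^*-z\rangle\le r$ for every pair, so $z^*$ never pays the second term of $f$. By (8), its total loss is at most $-\kappa\ell T/8$. The regret is at least $\kappa\ell T/16\ge T/(16\sqrt S)$. ∎

## D Proof of Theorem 6

We run the learner of Theorem 4 and scale its proposals toward the safe point, as Hutchinson et al. (2025) do for linear constraints. Put $L=\log(T/\delta)$.

**The learner.** Each loaded point $y$ has a scale $\theta$, initially $0$, and a precision $\gamma$, initially $\beta/4$. When $y$ is proposed, we play $x=\theta y$.

Group the plays of $y$ into batches of size $\lceil CL/\gamma^2\rceil$, for a large constant $C$. Let $\tau_x(z)=g(x)+\langle\nabla g(x),z-x\rangle$. Averaging the estimated tangent planes in a batch and subtracting $\gamma/2$ gives a $2$-Lipschitz affine function $\ell$. By the Hilbert-space Azuma inequality (Pinelis, 1994) and a union bound, with probability at least $1-\delta/2$ every batch satisfies
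$$\tau_x-\gamma\le\ell\le\tau_x\quad\text{on }\mathcal K.$$
We work on this event.

If $\ell(x)\le-2\gamma$, replace $\theta$ by $\min\{1,\theta+\gamma\}$. This keeps the play feasible, because $g(x)\le-\gamma$. Otherwise halve $\gamma$. Stop updating once $\theta=1$.

Let $\hat g_t$ be the maximum of $0$ and all functions $\ell$ found before round $t$. It vanishes on feasible points. We give the learner of Theorem 4 the convex $1$-Lipschitz loss $(\beta f_t+\hat g_t)/3$.

**The cost of scaling.** Suppose the precision has just been halved to $\gamma$. Then $\tau_x(\theta y)>-4\gamma$, while $\tau_x(0)\le-\beta$. So the slope of $s\mapsto\tau_x(sy)$ is at least $\beta-4\gamma$, and
$$g(sy)\ge\tau_x(sy)\ge\beta(s-\theta)-8\gamma\qquad\text{for }s\in[\theta,1].$$

This has two consequences while the precision remains $\gamma$, and both hold trivially at the initial precision:

- Taking $s=1$ and using $\ell\ge\tau_x-2\gamma$ gives $\beta(1-\theta)\le\hat g_t(y)+10\gamma$.
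- By feasibility, $\theta$ rises by at most $8\gamma/\beta$, so there are $O(1/\beta)$ batches at this precision.

Thus the $i$-th play of $y$ has either $\theta=1$ or $\gamma=O(\sqrt{L/(\beta i)})$. In both cases,
$$f_t(\theta y)\le f_t(y)+\hat g_t(y)/\beta+O\big(\beta^{-3/2}\sqrt{L/i}\big).$$

Over $S=O(d^2\log^2T)$ loaded points, the last term sums to $O(\beta^{-3/2}\sqrt{LST})$ by Cauchy–Schwarz. By Theorem 4 and Azuma's inequality, with probability at least $1-\delta/2$ the other terms sum to at most the loss of the best feasible point plus $O(\sqrt{LT}/\beta)$. ∎

## E Proof of Deferred Lemmas

### E.1 Proof of Lemma 1

Write $G=G_t$, $M=M_t$, $f=f_t$ and $h(u)=u^{-k}$.

**Existence.** Fix $s\in[0,1]$. The map $c\mapsto\Phi(G+sf-c,M)$ is continuous and strictly increasing for $c<\min(G+sf)$. At $c=s\min f$ its value is at most $\Phi_t$.

It diverges at the right endpoint. This is immediate for experts. In the convex setting it holds because $G+sf$ is Lipschitz and $\int\|x-x_0\|^{-k}=\infty$ for every $x_0\in\mathcal K$.

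Hence a unique $c(s)\ge s\min f$ gives the value $\Phi_t$. We have $c(0)=0$ and $c(1)=c_t$.

**Proof of (3).** We first show that every cushion satisfies

$$\int G^{-k}\le e\,G_{\min}\int G^{-k-1}. \tag{9}$$

For experts, Jensen's inequality bounds the ratio of the two integrals by $(\int G^{-k-1})^{-1/(k+1)}\le n^{1/(k+1)}G_{\min}\le eG_{\min}$.

In the convex setting, shrinking $\mathcal K$ toward the minimizer of $G$ gives
$$\int G^{-k}\ge\theta^d\int\big(G_{\min}+\theta(G-G_{\min})\big)^{-k}\qquad\text{for }\theta\in(0,1].$$
Equality holds at $\theta=1$, so the derivative of the right side is nonnegative there. This reads $(k-d)\int G^{-k}\le kG_{\min}\int G^{-k-1}$, which proves (9) because $k=2d$.

Next, (1), (2) and $k\ge2$ give
$$\sup M^{1/k}\le\frac{(8/7)^{1/2}}{G_{\min}},\qquad W_t\ge(8/9)^{3/2}G^{-k-1},\qquad \Phi_t\le\frac{113}{112}\int G^{-k}.$$
Combining these with (9),
$$\frac{(1+1/k)\sup M_t^{1/k}}{\int W_t}\le\frac6{\Phi_t}.$$
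The same bound holds at time $t+1$. The mean value theorem for $z\mapsto z^{1+1/k}$ then yields
$$p_t^-\le\frac6{\Phi_t}\int(M_t-M_{t+1})_+,\qquad p_t^+\le\frac6{\Phi_{t+1}}\int(M_{t+1}-M_t)_+.$$

Step 2 preserves the potential. By (2), $\psi(z)-z\ge|z-1|/16$ whenever $|z-1|\ge1/8$, so step 3 gives
$$\Phi_t-\Phi_{t+1}\ge\frac1{16}\int|M_{t+1}-M_t|.$$
With $b=\Phi_t/\Phi_{t+1}-1\ge0$, we conclude that $p_t^-+p_t^+\le\min\{2,96b\}\le100\log(1+b)$.

**Proof of (4).** Put $\phi_x(u)=M(x)\psi(h(u)/M(x))$. Then $\phi_x'=\rho h'$, where $\rho=\psi'(h/M)\in[7/8,9/8]$.

Where clipping is active, $\phi_x''=\rho h''$. Elsewhere, $\phi_x''=\rho h''+\rho h'^2/h$. Since $h'^2\le hh''$, the function $\phi_x'$ is locally Lipschitz with one-sided derivatives in $[0,\frac94h'']$.

Let $G^s=G+sf-c(s)$ and $w=f-c'(s)$. Below, $h$, its derivatives and $\rho$ are evaluated at $G^s$. By the implicit function theorem, $c$ has a Lipschitz derivative, and

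$$\int\rho h'w=0. \tag{10}$$

At $s=0$, (1) shows that $\rho|h'|$ is proportional to $r_tW_t$. Hence $c'(0)=\mathbb E_{q_t}f$.

Put $A=\int h''w^2$ and $B=\int|h'|$. Differentiating (10) gives $\frac78B\,|c''(s)|\le\frac94A$ for almost every $s$. Taylor's formula then yields

$$\mathbb E_{q_t}f-c_t\le\frac97\sup_{s\in[0,1]}\frac AB. \tag{11}$$

*Experts.* We have $\int(G^s)^{-k}\le\Phi_t\le\Phi_1=R^{-k}$, so $G^s\ge Rn^{-1/k}\ge R/e$. Since $|w|\le1$, it follows that $A/B\le e(k+1)/R$. The right side of (11) is therefore at most $6k/R$.

*Convex losses.* We use the following consequence of the Borell–Brascamp–Lieb inequality (Borell, 1975; Brascamp and Lieb, 1976).

> If $U$ is positive and convex on $\mathcal K\times[0,\tau_0]$ and $k>d$, then $I(\tau)^{-1/(k-d)}$ is convex, where $I(\tau)=\int U(x,\tau)^{-k}$.

Deriving a variance bound from it follows Bobkov and Ledoux (2009).

The function $G^s$ is $\lambda$-strongly convex with $\lambda=2R+\mu(t-1)$. Take
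$$U(x,\tau)=G^s(x)+\tau w(x)+\frac{\tau^2}{2\lambda},$$
which is positive for small $\tau\ge0$. It is also jointly convex. Indeed, $w$ is convex and $1$-Lipschitz, so the average of $U$ at two points exceeds its value at their midpoint by at least
$$\frac\lambda8\|\Delta x\|^2+\frac{(\Delta\tau)^2}{8\lambda}-\frac14|\Delta\tau|\,\|\Delta x\|\ge0.$$

Since $k-d\ge1$, the quoted result gives $I''(0)\le2I'(0)^2/I(0)$. Direct differentiation gives $I''(0)=A-B/\lambda$. By (10), $|1-\rho|\le1/8$ and Cauchy–Schwarz,
$$I'(0)^2=\Big(\int(1-\rho)h'w\Big)^2\le\frac1{64}\int h\int\frac{h'^2}{h}w^2\le\frac{I(0)A}{64}.$$

Thus $A\le B/\lambda+A/32$, so $A/B\le32/(31\lambda)$. The right side of (11) is therefore at most $3/(2\lambda)$, which is (4). ∎

### E.2 Proof of Lemma 2

Let $\underline\nu\propto\underline W$. If a slot has law $\nu_t$, the drop step keeps the sub-probability measure $(1-p_t^-)\underline\nu$ and redraws the rest from $\underline\nu$. The add step then turns $\underline\nu$ into $\nu_{t+1}$. By induction, the two slots are independent with law $\nu_t$.

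By (1), $\sup r_t/\inf r_t\le(9/7)^{5/2}<2$, so the probability in step 1 lies in $[0,1]$. Write $\bar r=\mathbb E_{\nu_t}r_t$. For a bounded function $\chi$, symmetry and independence give
$$\mathbb E\chi(x_t)=\mathbb E\Big[\chi(y)\Big(1+\frac{r_t(y)-r_t(y')}{\bar r}\Big)\Big]=\frac{\mathbb E_{\nu_t}[\chi r_t]}{\bar r}=\mathbb E_{q_t}\chi.$$

Now fix one slot, and let $N^+$ and $N^-$ count its adds and drops. The adds are independent Bernoulli variables, so $\mathbb Ee^{N^+}\le e^{2V}$.

For the drops, consider the measure $\omega(dz)=\mathbb E[e^{N^-};\,y\in dz]$, where $N^-$ counts the drops so far. Initially $\omega=\nu_1$. If $\omega\le C\nu_t$, then after the drop step
$$\omega\le C(1-p_t^-+ep_t^-)\,\underline\nu.$$
The add step is a Markov kernel that maps $\underline\nu$ to $\nu_{t+1}$, so it preserves this domination. Hence $\mathbb Ee^{N^-}\le\prod_t(1+2p_t^-)\le e^{2V}$.

By Markov's inequality, each of the four counts exceeds $2V+u$ with probability at most $e^{-u}$. Adding the two initial loads completes the proof. ∎
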